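# Learning Efficient and Fair Solutions With Minimal Memory: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisficing agents learn from their own payoffs alone, but each of them stores a real-valued aspiration. In this paper, we determine how much memory payoff-based learning requires. We fix the agents and their action sets, model each agent as a finite automaton that sees its exact payoff, and allow unlimited time. The games considered have payoffs in $[0,1]$, with each agent's payoffs at least $\varepsilon$ apart. For semialgebraic solution concepts that ignore a common change of origin and unit, only two cases occur. If the concept is determined almost everywhere by finitely many linear comparisons of payoffs, a constant number of bits achieves every accuracy $\varepsilon$. Otherwise, $\Theta(\log\log(1/\varepsilon))$ bits are necessary and sufficient. Nash bargaining falls in the second case. Furthermore, in the same setting, $\varepsilon$-Pareto efficiency among lotteries takes constant memory, and so does giving every agent its payoff from random play, but doing both takes $\Theta(\log\log(1/\varepsilon))$ bits.

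## Introduction

Agents that meet repeatedly can often do better than any one-shot equilibrium by reaching something like a bargain. Crandall and Goodrich (2004) argued that learning algorithms should aim for such outcomes while knowing almost nothing. Play should be nearly Pareto efficient, and it should be fair relative to the agents' fallback positions, if necessary by sharing time among several joint actions. Their satisficing agents remember one action, one bit, and one aspiration level. Their theorems concern efficiency, and they support fairness with examples.

An aspiration is a real number, and storing it to precision $\varepsilon$ takes about $\log(1/\varepsilon)$ bits. Is such a number needed? The answer is not a matter of counting. An agent can use its current payoff as the bias of a coin without storing it, and a few states suffice to compare payoffs to any precision in this way.

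In this paper, we answer the question for every solution concept that is semialgebraic and scale-free. Either the concept is polyhedral and needs only constant memory, or it needs $\Theta(\log\log(1/\varepsilon))$ bits (Theorem 2). Additionally, we show that the basic demands of bargaining already force the second rate. Any algorithm that is $\varepsilon$-efficient among lotteries and respects the fallback positions needs that much memory, whichever solution it selects (Theorem 3). Thus, bargaining is impossible with bounded memory, yet it needs exponentially fewer bits than one aspiration.

All results are for fixed action sets, exact payoffs, unlimited time, and games in which each agent's payoffs are $\varepsilon$ apart. Our algorithms use the action sets, the agent's own index, and a common starting round. The lower bounds hold even if the agents can read each other's internal states.

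## Related Literature

Aspiration learning was analyzed by Karandikar *et al.* (1998) and extended to larger classes of games by Stimpson and Goodrich (2003), Arieli and Babichenko (2012), and Chasparis, Arapostathis, and Shamma (2013). Other payoff-based rules select, in interdependent games, welfare maximizers (Marden, Young, & Pao 2014), efficient pure equilibria (Pradelski & Young 2012), or maximizers of concave functions of average payoffs (Ramakrishnan & Ramaiyan 2019). All of these rules store payoffs or averages of payoffs. Littman and Stone (2003) compute a bargaining solution when the game is known.

Hart and Mas-Colell (2006) and Babichenko (2010) studied the memory needed to reach Nash equilibria. Their agents know their own payoff functions and observe each other's actions. We know of no earlier classification of solution concepts by the memory needed to learn them from payoffs.

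Our methods draw on finite-memory statistics. The use of rare transitions to sharpen a test goes back to Hellman and Cover (1970), and Leighton and Rivest (1986) proved memory bounds with the Markov chain tree theorem. Mossel and Peres (2005) characterized the probabilities that finite automata can produce from a biased coin. Our automata are more powerful than theirs, since they may apply arbitrary functions to exact payoffs and may be redesigned for each $\varepsilon$. One of our samplers is a Bernoulli race in the sense of Dughmi *et al.* (2017). The counting step of Lemma 4 follows the result of Basit *et al.* (2021) that semilinear graphs are too sparse to describe point-line incidences.

## Terms and Definitions

Fix $n\ge2$ agents with finite action sets $A_i$, where $|A_i|\ge2$, and let $A=A_1\times\cdots\times A_n$. A *game* is a vector $g=(u_i(a))\in\mathbb R^M$ with $M=n|A|$ *entries*. A *lottery* $\pi$ is a distribution on $A$, and $u_i(\pi)$ is its expected payoff to agent $i$. Distances use the maximum norm unless we say otherwise. Constants may depend on the action sets and the solution concept.

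**Definition 1 - Separated Game** A game is $\varepsilon$-separated if its entries lie in $[0,1]$ and $|u_i(a)-u_i(a')|\ge\varepsilon$ for all $i$ and all $a\ne a'$.

Almost every game in $[0,1]^M$ is $\varepsilon$-separated for small $\varepsilon$.

**Definition 2 - Team** A team gives each agent $i$ a finite state set $Z_i$, a start state, and an action for each state. After receiving payoff $r$ in state $z_i$, the agent moves to $z_i'$ with probability $P_i(z_i'\mid z_i,r)$. The dependence on $r$ is arbitrary, and agents randomize independently. In an *open* team, $P_i$ may also depend on the states of the other agents. The *memory* of a team is $\max_i\log_2|Z_i|$ bits.

There is no external clock, so any counter is part of the memory. Open teams cover observed actions and communication. In a game $g$, the joint state is a Markov chain on $N=\prod_i|Z_i|$ states. Hence the long-run frequencies
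$$F_a(g)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(a^t=a)$$
exist and form a lottery $F(g)$.

**Definition 3 - Solution Concept** A solution concept $s$ assigns a lottery to every game. It is *scale-free* if $s(\lambda g+c\mathbf 1)=s(g)$ for all $\lambda>0$ and $c\in\mathbb R$. It is *semialgebraic* if its graph can be defined by finitely many polynomial inequalities with integer coefficients, using logical connectives and real quantifiers.

**Definition 4 - Polyhedral** A solution concept is polyhedral if finitely many hyperplanes cut $\mathbb R^M$ into open cells on each of which it is almost everywhere constant.

**Definition 5 - Learning** A team learns $s$ to accuracy $\varepsilon$ if, for every $\varepsilon$-separated game $g$, the lottery $F(g)$ is within $\varepsilon$ of the convex hull of $\{s(g'):\|g'-g\|\le\varepsilon\}$. The least memory of such a team is $b_s(\varepsilon)$.

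The nearby games $g'$ excuse the team from resolving near-ties. Where $s$ is Lipschitz, the definition implies $F(g)=s(g)+O(\varepsilon)$.

## Learning With Little Memory

In this section, we give the upper bounds. We first show that agents who see only their own payoffs can jointly run a central machine.

A *sampler* has a finite state set $Q$ and a start state $q_0$. Each state $q$ names a joint action $a(q)$ and an agent $i(q)$. The next state is drawn from a law $K(\cdot\mid q,r)$, where $r=u_{i(q)}(a(q))$. Some states are final and absorbing. We require the expected time to reach a final state to be bounded over $g\in[0,1]^M$. The *output* $S(g)$ is the law of $a(q)$ at the final state.

Table 1 shows how a team runs a sampler. Each agent keeps a copy of the sampler's state. An agent announces a state by changing its action in a time slot reserved for that state. The other agents notice the change without storing a payoff.

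| Step | Rule for agent $i$ |
|---|---|
| Start | Set $q_i=q_0$ and do not announce. Time is divided into *cycles*, each with one two-round *slot* for every $q\in Q$. |
| Slot $q$, round 1 | Play $a_i(q_i)$ and receive $r$. Draw a uniform sign $\chi$. With probability $e^{\beta(\chi r-1)}$, store $\chi$. |
| Slot $q$, round 2 | If announcing and $q=q_i$, play a fixed action other than $a_i(q_i)$. Otherwise play $a_i(q_i)$. Receive $r'$. If $\chi$ is stored, set $q_i\leftarrow q$ with probability $e^{\beta(-\chi r'-1)}$. Erase $\chi$. |
| End of cycle | Stop announcing with probability $\sigma$. Then *wake* with probability $\rho$. |
| On waking | With probability $\kappa$, set $q_i\leftarrow q_0$. Otherwise, if $i=i(q_i)$, redraw $q_i$ from $K(\cdot\mid q_i,r')$. In every case, start announcing. |

Table 1: Running a sampler on own payoffs.

**Lemma 1.** *For every sampler and all $\varepsilon,\eta\in(0,1)$, there is a team with at most $12|Q|^2$ states per agent such that $\|F(g)-S(g)\|\le\eta$ in every $\varepsilon$-separated game.*

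*Proof.* An agent in Table 1 stores its copy, its position in the cycle, a sign or a blank, and whether it is announcing. This takes $|Q|\cdot2|Q|\cdot3\cdot2$ states.

Let $p=e^{-2\beta}$, $\Gamma=e^{\beta\varepsilon/3}$, $\rho=p\Gamma$, and $\sigma=p\Gamma^2$. Constants in this proof may depend on $|Q|$ but not on $g$ or $\beta$. In slot $q$, an agent adopts $q$ with probability $p\cosh(\beta(r-r'))$. This equals $p$ if the two joint actions in the slot agree. By separation, it is at least $p\Gamma^3/2$ if they differ.

Call the period between successive times at which some agent wakes an *epoch*. Epoch lengths are independent and geometric, with mean $\Theta(1/\rho)$ cycles. An epoch is *good* unless one of the following happens.

1. Several agents wake at its start. This has probability $O(\rho)$.
2. Some agent is still announcing in its last cycle, or in the last cycle of the previous epoch. This has probability $O(\rho/\sigma)$.
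3. The announcement stops before every agent has adopted the announced state. Apart from the first two events, this has probability $O(\sigma/(p\Gamma^3))$.
4. Some agent adopts a state in a slot whose two joint actions agree. This has probability $O(p/\rho)$.

Each of these probabilities is $O(1/\Gamma)$.

Let $q^k$ be the state announced at the start of epoch $k$, by the lowest-indexed waking agent, and let $\nu_k$ be its law. In a good epoch, all copies equal $q^k$ and $a(q^k)$ is played from the end of the announcement onward. If one agent wakes next, its index is uniform and independent of the epoch. The next announced state is then drawn from the kernel $K'$ that restarts with probability $\kappa$, and otherwise takes a sampler step with probability $1/n$ and stays put with probability $1-1/n$.

Hence $\nu_{k+1}$ is within $O(1/\Gamma)$ of $\nu_kK'$ in total variation. Since $K'$ contracts total variation by $1-\kappa$, the laws $\nu_k$ are eventually within $O(1/(\kappa\Gamma))$ of its stationary law $\mu$.

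Announcements occupy $O(1/\sigma)$ rounds per epoch in expectation. By the Cauchy-Schwarz inequality, bad epochs contribute $O(\Gamma^{-1/2}/\rho)$ expected rounds per epoch. Also, the length of epoch $k$ is independent of $q^k$. So, as $\beta\to\infty$, $F(g)$ converges uniformly to the law of $a(q)$ under $\mu$.

Finally, $\mu$ is the law of the slowed sampler after a geometric number of steps with parameter $\kappa$. Because the expected running time is bounded, the law of $a(q)$ under $\mu$ converges uniformly to $S(g)$ as $\kappa\to0$. Choose $\kappa$ and then $\beta$. □

We use two facts from complexity theory. Integer addition, multiplication, and division are computable in logarithmic space (Hesse, Allender, & Barrington 2002). For each fixed degree, so are approximations within $2^{-t}$ to all roots of a polynomial with rational coefficients given in binary, with $t$ given in unary (Jeřábek 2012). Both papers prove membership in the subclass uniform $\mathsf{TC}^0$.

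**Theorem 1.** *If $s$ is polyhedral, then $b_s(\varepsilon)=O(1)$. If $s$ is semialgebraic, then $b_s(\varepsilon)=O(\log\log(1/\varepsilon))$, and the team can be chosen so that, in each $\varepsilon$-separated game $g$, $F(g)$ is within $\varepsilon$ of $s(g')$ for a single game $g'$ within $\varepsilon$ of $g$.*

*Proof.* By Lemma 1, it suffices to build samplers with error $\varepsilon/2$.

Suppose that $s$ is polyhedral, with hyperplanes $h_1=0,\dots,h_J=0$ and almost-everywhere value $s_C$ on cell $C$. Let $\ell_C=\sum_j\pm h_j$, with the signs that the $h_j$ take on $C$. Then $\ell_C(g)\le\sum_j|h_j(g)|$, with equality exactly on the closure of $C$. Write $\ell_C(g)=\sum_{j=0}^Mw_{C,j}g_j$ with $g_0=1$, and let $W=\max|w_{C,j}|$.

The sampler chooses $C$ uniformly and flips, one at a time, coins of bias $e^{\lambda(w_{C,j}g_j-W)}$. If all succeed, it outputs a draw from $s_C$. Otherwise it starts again. Thus it selects $C$ with probability proportional to $e^{\lambda\ell_C(g)}$, and its number of states does not depend on $\lambda$. By compactness, for large $\lambda$ the cells at distance at least $\varepsilon$ from $g$ have total probability at most $\varepsilon/2$, uniformly on $[0,1]^M$. Every other cell $C$ contains a game $g'$ within $\varepsilon$ of $g$ with $s(g')=s_C$.

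Now suppose that $s$ is semialgebraic. Let $g'$ be $g$ truncated to $d=\lceil\log_2(1/\varepsilon)\rceil$ binary digits. A sampler can read any digit of $g'$ in one step. By quantifier elimination, the statement $s_a(g')\ge z$ is decided by the signs of finitely many fixed integer polynomials in $(g',z)$. Its truth value changes at $z=s_a(g')$. This number is therefore a root of one of the polynomials that does not vanish identically in $z$.

Approximate all these roots, and test the statement slightly above and below the real part of each approximation. This yields, in space $O(\log d)$, a number $\hat s_a\in[0,1)$ with $O(d)$ digits that is within $\varepsilon/(8|A|)$ of $s_a(g')$. The computation has $d^{O(1)}$ configurations, which we use as sampler states.

The sampler chooses $a$ uniformly and a digit position $j$ with probability $2^{-j}$. It outputs $a$ if digit $j$ of $\hat s_a$ is one, and starts again in all other cases. Its output is proportional to $\hat s$, and so is within $\varepsilon/2$ of $s(g')$. It has $d^{O(1)}$ states, so Lemma 1 gives memory $O(\log d)$. □

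## Limits on Learning With Little Memory

We now show that Theorem 1 cannot be improved for scale-free semialgebraic concepts. First, we give a formula for the long-run play of any open team. Its important features are that it has few parameters and contains no subtraction.

**Lemma 2.** *Take an open team with $N$ joint states, a finite set of games, $\eta>0$, and an integer $D\ge(n+1)N^2$. There are a set $\mathcal T\subseteq\{0,1\}^D$, joint actions $a(T)$ for $T\in\mathcal T$, and a map $v$ from games to $\mathbb R^D$ with the following properties. Each coordinate of $v(g)$ depends on at most one entry of $g$, and $|F_a(g)-\Phi_a(v(g))|\le\eta$ for all $a$ and all games in the set, where*
$$\Phi_a(V)=\frac{\sum_{T\in\mathcal T:\,a(T)=a}e^{T\cdot V}}{\sum_{T\in\mathcal T}e^{T\cdot V}}.\tag{1}$$

*Proof.* Return the joint state to its starting value with probability $\kappa$ in each round. The stationary law of this chain is an Abel mean of the original chain, so its action frequencies tend to $F(g)$ as $\kappa\to0$. Fix a small $\kappa$, and then mix each $P_i$ with a small multiple of the uniform law. All transition probabilities are now positive, and the frequencies have changed by at most $\eta$ on the finite set.

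The Markov chain tree theorem (Anantharam & Tsoucas 1989) says that the stationary probability of $z$ in an irreducible chain is proportional to the total weight of the spanning trees directed toward $z$. The weight of a tree is the product of its transition probabilities. Treat restarts as separate edges, and divide all edge weights by $1-\kappa$.

Give $v$ a coordinate $\ln P_i(z_i'\mid z,u_i(a(z)))$ for each $(i,z,z_i')$, where $a(z)$ is the joint action at $z$. Give it a coordinate $\ln(\kappa/(1-\kappa))$ for each $z$, and pad with zeros. A tree has at most one edge leaving each state, so its weight is $e^{T\cdot v(g)}$ for some $T\in\{0,1\}^D$. The vector $T$ determines the tree. Let $a(T)$ be the joint action at its root. □

Whenever the entries are split into two groups, $v(g)$ is a function of the first group plus a function of the second. We use this to identify two tasks that a small team cannot perform.

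### Proportional Responses

The first task is to make a frequency track the position of a payoff within an interval, at every scale. The idea of the proof is that each scale uses up a new linear direction in (1), and there are only $D$ directions.

**Lemma 3.** *Fix $c>0$, and let $\zeta\in(0,1)$. Split the entries into two groups. Suppose that, for each interval $I\subseteq[0,1]$ of length $\delta\ge\zeta$ and each $x\in I$, there is a game $g(x,I)$ whose first group depends only on $x$ and whose second group depends only on $I$. Suppose that an open team with $N$ joint states satisfies, for a fixed $a$ and all such $I$ and $x,x'\in I$,*
$$|F_a(g(x,I))-F_a(g(x',I))|\ge c\,\frac{|x-x'|}{\delta}-\zeta.\tag{2}$$
*Then $\log(1/\zeta)=O(N^5)$, with a constant depending only on $c$ and $n$.*

*Proof.* Let $D$ be the larger of $(n+1)N^2$ and a sufficiently large constant depending on $c$. Put
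$$B=D^{4D},\qquad H=4D,\qquad\gamma=B^{-2}.$$
We show that $\zeta>(2B)^{-H}$, which gives $\log(1/\zeta)=O(D^2\log D)=O(N^5)$. Suppose instead that $\zeta\le(2B)^{-H}$.

For a word $\omega$ over $\{0,\dots,B-1\}$ of length at most $H$, let
$$x_\omega=\sum_t2\omega_t(2B)^{-t},\qquad I_\omega=[x_\omega,\;x_\omega+(2B)^{-|\omega|}].$$
For a word of length $H$, let $g^t_\omega=g(x_\omega,I_{\omega_1\cdots\omega_{t-1}})$ for $1\le t\le H$. Apply Lemma 2 to these games with $\eta=\zeta$, and write $V^t_\omega=v(g^t_\omega)$. If $\omega$ and $\omega'$ first differ in position $t$, then $|x_\omega-x_{\omega'}|\ge(2B)^{-t}$. So (2) gives
$$|\Phi_a(V^t_\omega)-\Phi_a(V^t_{\omega'})|\ge\frac c{2B}-3\zeta\ge\gamma.\tag{3}$$

*A code for each word.* Let $R=\ln(2^{D+2}/\gamma)$ and $r=\gamma/(16D\cdot D!)$. Process the steps $t=1,\dots,H$ in order. At step $t$, choose $T_t\in\mathcal T$ to maximize $T\cdot V^t_\omega$. Call $T$ *heavy* if $(T-T_t)\cdot V^t_\omega\ge-R$. While some heavy $T$ has $w=T-T_t$ outside the span of all vectors recorded so far, add the record
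$$\bigl(t,\;w,\;\lfloor w\cdot V^t_\omega/r\rfloor\bigr).$$
The code of $\omega$ consists of $T_1,\dots,T_H$ and the list of records.

The recorded vectors are linearly independent, so there are at most $D$ records. Counting a blank, each record has at most $H3^D(R/r+2)+1\le B^3$ possible values when $D$ is large. The number of codes is therefore at most $2^{DH}B^{3D}<B^H$. Hence two different words $\omega,\omega'$ share a code. Let $t$ be the first position at which they differ.

*Equal codes contradict (3).* At every step $t'\le t$, the two words use the same interval. Thus $V^{t'}_\omega-V^{t'}_{\omega'}$ is one and the same vector $\Delta$ at all these steps. Every $w$ recorded by the end of step $t$ therefore satisfies $|w\cdot\Delta|<r$.

Let $E$ be the span of those vectors. They have entries in $\{0,\pm1\}$. By Cramer's rule, applied to a nonsingular minor, any vector in $E\cap\{0,\pm1\}^D$ is a combination of them with coefficients of absolute value at most $D!$. It follows that
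$$|(T-T_t)\cdot\Delta|\le\gamma/16\quad\text{for all }T\in\mathcal T':=\mathcal T\cap(T_t+E).$$

For both words, $\mathcal T'$ contains every term that is heavy at step $t$. The other terms carry at most a fraction $2^De^{-R}=\gamma/4$ of the denominator of (1). Restricting (1) to $\mathcal T'$ therefore changes each of the two values by at most $\gamma/4$.

After division by the term $T_t$, corresponding terms in the two restricted formulas agree within a factor $e^{\gamma/16}$. The two restricted values thus differ by at most $e^{\gamma/8}-1\le\gamma/4$. The left side of (3) is then at most $3\gamma/4$, a contradiction. □

### Curved Boundaries

The second task is to decide on which side of a line a point lies, when the point and the line come from different entries. For an integer $k\ge2$, the *grid points* are $\{1,\dots,k\}\times\{1,\dots,2k^2\}$. The *test lines* are $y=mx+z$ with $m\in\{1,\dots,k\}$ and $z\in\{\frac12,\frac32,\dots,k^2+\frac12\}$.

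**Lemma 4.** *Fix distinct $t^+,t^-\in[0,1]$, and let $c=|t^+-t^-|$. Split the entries into two groups. Suppose that, for each grid point $X$ and test line $\ell$, there is a game $g(X,\ell)$ whose first group depends only on $X$ and whose second group depends only on $\ell$. Suppose that an open team with $N$ joint states has $F_a(g(X,\ell))$ within $c/8$ of $t^+$ when $X$ is above $\ell$, and within $c/8$ of $t^-$ when $X$ is below $\ell$. Then $\log k=O(N^6)$, with a constant depending only on $c$ and $n$.*

*Proof.* Apply Lemma 2 with $D=(n+1)N^2$ and $\eta=c/8$, and write $V(X,\ell)=v(g(X,\ell))$. Values of $\Phi_a$ at "above" pairs and "below" pairs differ by at least $c/2$.

Let $r=c/16$, and let $R=O(D)$ be a multiple of $r$ with $2^De^{-R}\le r$. Take a box containing all the vectors $V(X,\ell)$. Cut it into closed full-dimensional cells by the hyperplanes
$$w\cdot V=jr,\qquad w\in\{0,\pm1\}^D\setminus\{0\},\quad j\in\mathbb Z,\quad|jr|\le R.$$
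On each cell, one term of (1) is largest throughout. The ratio of any other term to it either stays at most $e^{-R}$ or varies by a factor of at most $e^r$. Hence $\Phi_a$ varies on the cell by at most $2r+(e^{2r}-1)\le6r<c/2$. No cell contains both an "above" pair and a "below" pair.

There are $2^{O(D)}$ hyperplanes, including the faces of the box, and hence $2^{O(D^2)}$ vertices. Each cell is a union of $D$-simplices spanned by its vertices. This gives $2^{O(D^3)}$ simplices in all, each defined by $D+1$ affine inequalities.

Now consider the $k^3$ lines $y=mx+z$ with integers $1\le m\le k$ and $1\le z\le k^2$. They have $k^4$ incidences with the grid points; this is the standard configuration of Elekes. A grid point $X$ lies on such a line $\ell$ exactly when it is above $\ell-\frac12$ and below $\ell+\frac12$. For two simplices $C,C'$, form the bipartite graph of pairs $(X,\ell)$ with
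$$V(X,\ell-\tfrac12)\in C,\qquad V(X,\ell+\tfrac12)\in C'.$$
If one edge of this graph is an incidence, then all its edges are. The graph then has no four-cycle, since two lines share at most one point. It has $L=3k^3$ vertices and is defined by $2D+2$ inequalities of the form $f(X)\le f'(\ell)$.

We bound the edges of such a graph. For one inequality, sort the $L$ values, putting points first in ties, and halve the list recursively. At each split, join the points in the lower half to the lines in the upper half. This covers exactly the pairs satisfying the inequality by complete bipartite graphs with at most $L\lceil\log_2L\rceil$ vertices in total. Repeat inside each of them for the next inequality, and so on. The final complete bipartite graphs have no four-cycles, so each has no more edges than vertices. There are therefore at most $L\lceil\log_2L\rceil^{2D+2}$ edges.

Summing over the pairs of simplices gives
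$$k^4\le2^{O(D^3)}\cdot3k^3\lceil\log_2(3k^3)\rceil^{2D+2}.$$
Thus $\log k=O(D^3)=O(N^6)$. □

### The Dichotomy

We next show that every semialgebraic concept that is not polyhedral either varies smoothly somewhere or jumps across a curved boundary. Scale-freeness will turn these features into the two tasks above.

**Lemma 5.** *Let $s$ be semialgebraic and not polyhedral. After renumbering the entries, there is a game $g^\circ$ with distinct entries such that one of the following holds near $g^\circ$.*

*(a) The map $s$ is smooth, and $\partial s_a/\partial g_1\ne0$ for some $a$.*

*(b) A smooth surface $g_2=\varphi(g_1,g_3,\dots,g_M)$ passes through $g^\circ$, and the function $\partial\varphi/\partial g_1$ has nonzero gradient. The map $s$ equals one lottery $s^+$ above the surface and a different lottery $s^-$ below it.*

*Proof.* We use standard facts about semialgebraic sets (Bochnak, Coste, & Roy 1998). The map $s$ is smooth outside a closed semialgebraic set $Y$ of dimension less than $M$. Outside a closed semialgebraic set $Y'\subseteq Y$ of dimension at most $M-2$, the set $Y$ is a smooth hypersurface with finitely many components. Removing $Y'$ does not disconnect a connected open set.

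If $s$ has a nonzero derivative somewhere outside $Y$, then (a) holds at a nearby game with distinct entries. Otherwise $s$ is locally constant outside $Y$. Near a point of $Y\setminus Y'$, it then has one value on each side of $Y$. Whether these values differ is constant along each component of $Y\setminus Y'$. Call the components where they differ *walls*.

Suppose every wall lies in a hyperplane, and let $C$ be an open cell of these hyperplanes. The restriction of $s$ to $C\setminus Y$ extends to a locally constant function on the connected set $C\setminus Y'$. Then $s$ is polyhedral, contrary to assumption.

So some wall is not contained in a hyperplane. Since it is connected, an open piece of it is the graph of a function with nowhere-zero Hessian matrix. That piece meets each hyperplane $g_j=g_l$ in a closed nowhere dense set. It therefore contains a game with distinct entries, and (b) holds there. □

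**Theorem 2.** *Let $s$ be a scale-free semialgebraic solution concept. As $\varepsilon\to0$,*
$$b_s(\varepsilon)=\begin{cases}O(1)&\text{if $s$ is polyhedral,}\\ \Theta(\log\log(1/\varepsilon))&\text{otherwise.}\end{cases}$$
*The same statement holds for open teams.*

*Proof.* Theorem 1 gives the upper bounds. Suppose that $s$ is not polyhedral and that an open team with $N$ joint states learns it to a small accuracy $\varepsilon$. We show that $\log(1/\varepsilon)=O(N^6)$. A team with memory $b$ has $N\le2^{nb}$, so this gives
$$b\ge\frac1{6n}\log_2\log(1/\varepsilon)-O(1).\tag{4}$$

*Case (a) of Lemma 5.* Since $s$ is scale-free, we may assume that $g^\circ_1=0$ and $\|g^\circ\|\le\frac14$. Let $e_1$ be the first unit vector. Choose $\tau\in(0,\frac14]$ so small that $s$ is Lipschitz near the segment $g^\circ+p\tau e_1$, $0\le p\le1$, the entries stay distinct along it, and $\psi(p)=s_a(g^\circ+p\tau e_1)$ has $|\psi'|\ge c>0$.

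For $I=[\alpha,\alpha+\delta]\subseteq[0,1]$ and $x\in I$, put $p=(x-\alpha)/\delta$ and
$$g(x,I)=(\tfrac12+\tau\alpha)\mathbf 1+\delta\,(g^\circ+p\tau e_1).$$
The first entry is $\frac12+\tau x$, and the others depend only on $I$. The game is $\Omega(\delta)$-separated, and $s_a(g(x,I))=\psi(p)$. Moreover, $s$ has Lipschitz constant $O(1/\delta)$ within distance $\Omega(\delta)$ of this game.

For $\delta\ge\zeta:=\varepsilon^{1/3}$, it follows that $F_a(g(x,I))=\psi(p)+O(\varepsilon^{2/3})$. Thus (2) holds for small $\varepsilon$, and Lemma 3 applies.

*Case (b) of Lemma 5.* We may assume that $g^\circ\in(0,1)^M$. Let $U^\circ=(g^\circ_1,g^\circ_2)$, and let $\mu_0$ be the value of $\partial\varphi/\partial g_1$ at $g^\circ$. Every slope $\mu$ close to $\mu_0$ occurs at a point of the surface close to $g^\circ$. Since $g^\circ_1\ne g^\circ_2$, a change of origin and unit close to the identity moves the first two entries of that point to any chosen $U$ near $U^\circ$. Such a change preserves both $s$ and the slope.

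Hence, for some $c>0$, we obtain games $\hat g(\mu,U)$ for all $\mu\in[\mu_0,\mu_0+c]$ and $\|U-U^\circ\|\le c$. They are uniformly separated, lie in a compact subset of $(0,1)^M$, and have first two entries $U$. By Taylor's theorem, there is a constant $C$ such that, for all perturbations $h$ with $\|h\|\le1/C$,
$$s(\hat g(\mu,U)+h)=s^\pm\quad\text{whenever}\quad\pm(h_2-\mu h_1)>C\Bigl(h_1^2+\max_{j\ge3}|h_j|\Bigr).\tag{5}$$

Let $k=\lfloor\varepsilon^{-1/6}\rfloor$. To the test line $\ell:y=mx+z$, assign
$$\mu=\mu_0+cm/k,\qquad U=U^\circ+k^{-4}(0,\;cz/k).$$
For a grid point $X=(x,y)$, let $g(X,\ell)$ be $\hat g(\mu,U)$ with its first two entries replaced by
$$U^\circ+k^{-4}(x,\;\mu_0x+cy/k).$$
These two entries depend only on $X$, and the others depend only on $\ell$. The perturbation $h=g(X,\ell)-\hat g(\mu,U)$ satisfies
$$\|h\|=O(k^{-3}),\qquad h_2-\mu h_1=ck^{-5}(y-mx-z).$$

Here $|y-mx-z|\ge\frac12$ and $\varepsilon\le k^{-6}$. So, for large $k$, (5) applies throughout the $\varepsilon$-ball around $g(X,\ell)$. It gives $s^+$ if $X$ is above $\ell$ and $s^-$ if $X$ is below. Thus $F(g(X,\ell))$ is within $\varepsilon$ of the corresponding lottery. Apply Lemma 4 to a joint action $a$ with $s^+_a\ne s^-_a$. □

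### Discussion on the Dichotomy

With lexicographic tie-breaking, several familiar concepts are polyhedral. Examples are maximizing the sum of payoffs, choosing the joint action with the best minimum payoff, and playing a pure Nash equilibrium if one exists and a fixed joint action otherwise. These need constant memory.

In $2\times2$ games, a concept that always selects a Nash equilibrium is not polyhedral, because the unique equilibrium near matching pennies varies smoothly. A concept that selects the risk-dominant equilibrium of coordination games is not polyhedral either, because it compares products of payoff differences. Thus, even a choice between two pure outcomes can require unbounded memory.

The assumption that $s$ is scale-free cannot be dropped. The lottery proportional to $1/(1+u_1(a)^2)$ is semialgebraic and not polyhedral, but rejection sampling and Lemma 1 produce it with constant memory.

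## Fairness

A designer may not insist on a particular bargaining solution. In this section, we show that this freedom does not remove the need for memory. Following Crandall and Goodrich (2004), let the *fallback position* of agent $i$ be its payoff under random play,
$$d_i=\frac1{|A|}\sum_{a\in A}u_i(a).$$
A lottery $\pi$ is *$\varepsilon$-acceptable* if $u_i(\pi)\ge d_i-\varepsilon$ for all $i$. It is *$\varepsilon$-efficient* if no lottery gives every agent $i$ more than $u_i(\pi)+\varepsilon$. Crandall and Goodrich compare only with pure joint actions. We compare with all lotteries, as in bargaining theory (Nash 1950), since repeated play makes them feasible.

**Theorem 3.** *Consider teams whose long-run play must meet a requirement in every $\varepsilon$-separated game. Constant memory suffices for $\varepsilon$-efficiency, and constant memory suffices for $\varepsilon$-acceptability. The least memory that achieves both is $\Theta(\log\log(1/\varepsilon))$, for teams and for open teams.*

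*Proof.* Random play is acceptable and needs only $|A_i|$ states. Let $\varepsilon'=\varepsilon/(|A|+2)$. A team that learns a polyhedral maximizer of the payoff sum to accuracy $\varepsilon'$ comes within $n\varepsilon$ of the largest sum, so its play is $\varepsilon$-efficient. It needs constant memory by Theorem 1.

For both requirements together, let $s$ be the Nash bargaining solution. It maximizes $\prod_i(u_i(\pi)-d_i)$ over the $0$-acceptable lotteries, with lexicographic tie-breaking. It is semialgebraic, $0$-acceptable, and $0$-efficient. If $\|g'-g\|\le\varepsilon'$, then $s(g')$ is $2\varepsilon'$-efficient and $2\varepsilon'$-acceptable in $g$. The second part of Theorem 1, with accuracy $\varepsilon'$, now gives the upper bound.

For the lower bound, choose three joint actions $a^0,a^1,a^*$. Given $I=[\alpha,\alpha+\delta]\subseteq[0,1]$ with $\delta\ge\zeta:=\varepsilon^{1/5}$, and $x\in I$, put
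$$\theta(a^0)=-1,\qquad\theta(a^1)=2,\qquad\theta(a^*)=(x-\alpha)/\delta.$$
Give the remaining joint actions fixed distinct values of $\theta$ in $(-1,0)$. Let $\xi(a)=\frac12+(\alpha+\delta\theta(a))/10$. Let the loss $l(a)$ be zero at $a^0$ and $a^1$, and $\sqrt\varepsilon$ elsewhere. Define $g(x,I)$ by
$$u_1(a)=\xi(a)-l(a),\qquad u_i(a)=1-\xi(a)-l(a)\quad(i\ge2).$$
For small $\varepsilon$, this game is $\varepsilon$-separated. Its entries at $a^*$ depend only on $x$, and its other entries depend only on $I$.

Let $\pi$ be $\varepsilon$-efficient and $\varepsilon$-acceptable, and let $m$ be its mass outside $\{a^0,a^1\}$. The lottery on $\{a^0,a^1\}$ with the same mean of $\xi$ gives every agent $m\sqrt\varepsilon$ more. Hence $m\le\sqrt\varepsilon$, and the mean of $\theta$ under $\pi$ is $3\pi(a^1)-1+O(\sqrt\varepsilon)$.

Acceptability to agents 1 and 2 puts the mean of $\xi$ under $\pi$ within $2\sqrt\varepsilon$ of its mean under random play. The corresponding means of $\theta$ therefore differ by at most $20\sqrt\varepsilon/\delta$. For a constant $c_0$ independent of $x$, $I$, and $\varepsilon$, we obtain
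$$\pi(a^1)=c_0+\frac{x-\alpha}{3|A|\delta}+O(\varepsilon^{3/10}).\tag{6}$$
Taking $\pi=F(g(x,I))$ gives (2) for small $\varepsilon$. Lemma 3 then gives (4). □

**Corollary 1.** *Every scale-free semialgebraic solution concept that is always $0$-efficient and $0$-acceptable has $b_s(\varepsilon)=\Theta(\log\log(1/\varepsilon))$. In particular, this holds for the Nash bargaining solution with fallback $d$.*

*Proof.* Take $I=[0,1]$ above. For every $g'$ within $\varepsilon/2$ of $g(x,I)$, the lottery $s(g')$ is $\varepsilon$-efficient and $\varepsilon$-acceptable in $g(x,I)$, so it satisfies (6). A polyhedral concept takes only finitely many values on some dense set of games. Finitely many lotteries cannot satisfy (6) for all $x$ as $\varepsilon\to0$. Hence $s$ is not polyhedral, and Theorem 2 applies. □

## Discussion

We have classified scale-free semialgebraic solution concepts by the memory needed to learn them from exact payoffs in separated games of a fixed size. Agents with bounded memory can make linear comparisons of payoffs as sharply as desired. They cannot divide time in proportion to the stakes at all scales, and an efficient bargain that respects fallback positions requires such a division.

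Several questions remain. Our algorithms are very slow and rely on knowing the action sets, and we have not determined how memory must grow with the size of the game. We have also not considered agents that deviate from the algorithm, which is a serious obstacle for payoff-based welfare maximization (Shah & Marden 2026). Finally, it would be interesting to know whether a rule as simple as satisficing can attain the optimal memory.

## References

Anantharam, V., and Tsoucas, P. 1989. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.

Arieli, I., and Babichenko, Y. 2012. Average testing and Pareto efficiency. *Journal of Economic Theory* 147.

Babichenko, Y. 2010. Uncoupled automata and pure Nash equilibria. *International Journal of Game Theory* 39.

Basit, A.; Chernikov, A.; Starchenko, S.; Tao, T.; and Tran, C.-M. 2021. Zarankiewicz's problem for semilinear hypergraphs. *Forum of Mathematics, Sigma* 9.

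Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Chasparis, G. C.; Arapostathis, A.; and Shamma, J. S. 2013. Aspiration learning in coordination games. *SIAM Journal on Control and Optimization* 51.

Crandall, J. W., and Goodrich, M. A. 2004. Learning ε-Pareto efficient solutions with minimal knowledge requirements using satisficing. In *AAAI Fall Symposium on Artificial Multiagent Learning*.

Dughmi, S.; Hartline, J. D.; Kleinberg, R.; and Niazadeh, R. 2017. Bernoulli factories and black-box reductions in mechanism design. In *ACM Symposium on Theory of Computing*.

Hart, S., and Mas-Colell, A. 2006. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior* 57.

Hellman, M. E., and Cover, T. M. 1970. Learning with finite memory. *Annals of Mathematical Statistics* 41.

Hesse, W.; Allender, E.; and Barrington, D. A. M. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences* 65.

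Jeřábek, E. 2012. Root finding with threshold circuits. *Theoretical Computer Science* 462.

Karandikar, R.; Mookherjee, D.; Ray, D.; and Vega-Redondo, F. 1998. Evolving aspirations and cooperation. *Journal of Economic Theory* 80.

Leighton, F. T., and Rivest, R. L. 1986. Estimating a probability using finite memory. *IEEE Transactions on Information Theory* 32.

Littman, M. L., and Stone, P. 2003. A polynomial-time Nash equilibrium algorithm for repeated games. In *ACM Conference on Electronic Commerce*.

Marden, J. R.; Young, H. P.; and Pao, L. Y. 2014. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52.

Mossel, E., and Peres, Y. 2005. New coins from old: Computing with unknown bias. *Combinatorica* 25.

Nash, J. F. 1950. The bargaining problem. *Econometrica* 18.

Pradelski, B. S. R., and Young, H. P. 2012. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior* 75.

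Ramakrishnan, S., and Ramaiyan, V. 2019. Completely uncoupled algorithms for network utility maximization. *IEEE/ACM Transactions on Networking* 27.

Shah, V., and Marden, J. R. 2026. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548.

Stimpson, J. R., and Goodrich, M. A. 2003. Learning to cooperate in a social dilemma: A satisficing approach to bargaining. In *International Conference on Machine Learning*.
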